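# Weight Constraints Have No Quasi-Linear Arc-Consistent Translation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weight constraint can be replaced by a nonnested logic program, or by a set of clauses, with auxiliary atoms. We ask how large the replacement must be if propagation alone is to exclude every atom that the constraint excludes. Consider one upper bound on a sum of positive integer weights that have at most $m$ bits each and at most $N$ bits in total. For large $N$ and every $m\le N^{1/5}$, we give an explicit constraint for which every such translation has size $\Omega(mN/\log^8N)$. The bound allows arbitrary auxiliary atoms, and it holds for unit propagation combined with the elimination of unfounded sets. Thus size $N^{6/5-o(1)}$ can be necessary, although $N(\log N)^{O(1)}$ suffices for detecting violations. For $m\le N^{1/5}$ the bound is optimal up to a polylogarithmic factor.

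## 1 Introduction

Weight constraints were added to the language of answer set programming together with procedures for reasoning about them (Simons et al. 2002). Given the constraint

$$\{a=3,\ b=2,\ c=2\}\le 4$$

and the assumption $a$, a solver concludes without search that $b$ and $c$ are false. In general, it excludes every unassigned atom whose weight exceeds the remaining capacity. This is known as maintaining (generalized) arc consistency.

Ferraris and Lifschitz (2005) showed that weight constraints can be eliminated. Their translation uses auxiliary atoms to produce a nonnested program, and the completion of that program, if it is tight, can be passed to a satisfiability solver. They were interested in keeping the translation about as small as the original. Their size bound is proportional to the numerical values of the weights, but later translations are almost linear in the number of bits (Eén and Sörensson 2006; Bomanson et al. 2014). These compact translations do not guarantee arc consistency.

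Can a translation be almost linear and also preserve the solver's inferences? We prove that it cannot, and we determine the overhead. Let $N$ be the total number of bits in the weights, and $m$ the number of bits in the largest weight. For $m\le N^{1/5}$, the worst-case size of an arc-consistent translation is $mN$, up to factors polylogarithmic in $N$. The main result is the lower bound, which makes no assumption about the meaning of the auxiliary atoms.

Arc-consistent translations have mostly been studied as encodings of pseudo-Boolean constraints by clauses. The first of polynomial size is due to Bailleux et al. (2009). For $n$ atoms, Abío et al. (2012) obtain $O(n^3m)$ clauses, and Manthey et al. (2014) obtain $O(n^2m\log^2n)$; see the survey by Abío et al. (2020). Exponential lower bounds are known for translations through decision diagrams or decomposable circuits (Hosaka et al. 1994; de Colnet 2020). For unrestricted encodings, the published lower bounds that we know are linear (Kučera et al. 2019; see also Krapivin et al. 2026).

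Our proofs use several established ideas. The connection between propagation and monotone circuits comes from Bessiere et al. (2009). Following a path that distinguishes two inputs is the method of Karchmer and Wigderson (1990), here in its form for circuits (see Sokolov 2017). Charging such paths to bottlenecks follows Haken (1995). The upper bound builds on the unary carries of Bailleux et al. (2009) and the pseudo-complements of Berkowitz (1982).

Sections 2 and 3 give the definitions. Section 4 states the theorems and describes the hard constraints. The longer proofs are in Section 5.

## 2 Nonnested Programs

### 2.1 Syntax and Semantics

A *program* is a finite set of rules

$$\mathit{Head}\leftarrow c_1,\dots,c_k,$$

where *Head* is an atom or $\bot$, and each $c_i$ is an atom, possibly preceded by *not*. Its *size* is the number of rules plus the total length of their bodies. Answer sets are defined as usual (Gelfond and Lifschitz 1988). A program is *tight* if the graph with edges from heads to positive body atoms is acyclic.

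We write the completion (Clark 1978) in clausal form, with a new atom $\beta_r$ for the body of each rule $r$. Reading *not* as $\neg$, the rule above contributes the clauses

$$\neg\beta_r\vee c_i\ \ (1\le i\le k),\qquad \beta_r\vee\neg c_1\vee\dots\vee\neg c_k,\qquad \neg\beta_r\vee\mathit{Head}.$$

Each atom $p$ contributes $\neg p\vee\bigvee_r\beta_r$, where $r$ ranges over the rules with head $p$. Every answer set extends to a model of these clauses. For tight programs, all models arise in this way (Fages 1994).

### 2.2 Propagation

For a set $x$ of atoms, let $Cl(x)$ be the least set of literals that contains $x$ and is closed under two rules.

- **(U)** If it contains the complements of all literals of a clause except one, then it contains the remaining literal.
- **(F)** Let $A$ be a set of atoms. Suppose that every rule $r$ with head in $A$ has a positive body atom in $A$ or satisfies $\neg\beta_r\in Cl(x)$. Then $\neg p\in Cl(x)$ for all $p\in A$.

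These are unit propagation and the elimination of unfounded sets. Lookahead, which tries out additional assumptions, is not included.

The operator $Cl$ is monotone. It is also sound: all literals of $Cl(x)$ are true in every answer set containing $x$, when each $\beta_r$ is given the value of its body.

## 3 Weight Constraints

### 3.1 Syntax and Semantics

By a *constraint* we mean an expression

$$\{p_1=w_1,\dots,p_n=w_n\}\le U \tag{1}$$

with distinct atoms, positive integer weights, and an integer $0\le U<\sum w_l$. Its *length* is the total number of binary digits in its weights.

For $x\subseteq\{p_1,\dots,p_n\}$, let $S(x)$ be the total weight of $x$. We call $x$ *feasible* if $S(x)\le U$. The feasible sets are the answer sets of (1) viewed as a one-rule program.

### 3.2 Translations

A *translation* of (1) is a program whose answer sets, restricted to $p_1,\dots,p_n$, are exactly the feasible sets. It is *arc-consistent* if

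$$\neg p_l\in Cl(x)\quad\text{whenever $x$ is feasible and $x\cup\{p_l\}$ is not.}$$

This definition covers encodings by clauses under unit propagation. Given such an encoding, write $p\leftarrow\mathit{not}\ \bar p$ and $\bar p\leftarrow\mathit{not}\ p$ for each atom, and write each clause as a rule with head $\bot$. The size grows by a constant factor, and no propagation is lost.

## 4 The Size of Translations

### 4.1 Lower and Upper Bounds

**Theorem 1.** *For every sufficiently large $N$ and every integer $1\le m\le N^{1/5}$, there is a constraint of length at most $N$, with weights below $2^m$, all of whose arc-consistent translations have size $\Omega(mN/\log^8N)$.*

In particular, some constraints of length at most $N$ require size $\Omega(N^{6/5}/\log^8N)$. The translation need not be tight, and it may have several answer sets for one feasible set.

We write $\tilde O$ to suppress factors polylogarithmic in $N$.

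**Theorem 2.** *Every constraint of length $N$ with weights below $2^m$ has a tight arc-consistent translation of size $\tilde O(mN)$. Its answer sets correspond one-to-one to the feasible sets, and rule (U) suffices for arc consistency.*

By tightness, the same upper bound holds for encodings by clauses.

### 4.2 A Hard Constraint

Choose $\kappa=2^\ell\ge2$ and $s=2^h\ge\kappa^3$. Put

$$T=\kappa^2s,\qquad \Lambda=\kappa+h+1,\qquad Q=2^d-1,$$

where $d$ is the least integer with $2^d>4T$. Note that $d=O(h)$. The constraint $C_{\kappa,s}$ has two kinds of atoms.

*Tokens.* For each *class* $k\in\{1,\dots,\kappa\}$ and each *label* $\alpha\in\{0,1\}^h$, there is an atom $(k,\alpha)$ with the positive weight

$$Q^{\Lambda-k}-\sum_{b=1}^h\alpha(b)\,Q^{\Lambda-\kappa-b}.$$

*Registers.* A register is a list of atoms of equal weight. Each *stage* $r\in\{0,\dots,\Lambda-1\}$ has registers $c=0,\dots,d-1$, whose atoms have weight $2^cQ^{\Lambda-r-1}$. Stage $\Lambda$ has one register, whose atoms have weight 1. A register has $s+3$ atoms if its stage is at most $\kappa$, and $T+3$ atoms otherwise.

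The bound is $U=2T\sum_{r=1}^{\Lambda}Q^{\Lambda-r}$.

All weights are below $2^{d\Lambda}$. The tokens and stages $0,\dots,\kappa$ contribute $O(\kappa sd)$ atoms. The other $O(hdT)$ atoms have weights with $O(hd)$ bits. So the length of $C_{\kappa,s}$ is $O(Th^4)$.

A *configuration* consists of

- a *state* $(z_k,a_k)$ for each class $k$, where $z_k\subseteq\{0,1\}^h$ and $a_k\in\{0,\dots,s+2\}$;
- a vector $t\in\{0,\dots,T+2\}^{h+1}$.

Its *positions* are $(\pi_0,\dots,\pi_\Lambda)=(0,a_1,\dots,a_\kappa,t_1,\dots,t_{h+1})$. Its *loads* are

$$
\begin{aligned}
u_k&=a_k+|z_k| &&(1\le k\le\kappa),\\
u_{\kappa+b}&=t_b-|\{(k,\alpha):\alpha\in z_k,\ \alpha(b)=1\}| &&(1\le b\le h),\\
u_\Lambda&=t_{h+1}.
\end{aligned}
$$

For $r<\Lambda$ let $D_r=2T-u_{r+1}$, so that $0\le D_r<2^d$. The configuration represents the set consisting of

- the tokens $(k,\alpha)$ with $\alpha\in z_k$;
- the first $\pi_r+\mathrm{bit}_c(D_r)$ atoms of register $c$ of each stage $r<\Lambda$;
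- the first $\pi_\Lambda$ atoms of the last register.

We use the same letter for a configuration and its set. Stage $r<\Lambda$ contributes the weight $Q^{\Lambda-r}\pi_r+Q^{\Lambda-r-1}D_r$. Hence every configuration has weight

$$\sum_{r=1}^\Lambda Q^{\Lambda-r}(u_r+D_{r-1})=U.$$

If $p$ is a token of a configuration $y$, let $y^p$ be the set obtained by removing $p$ and adding the next atom of the last register. Then $y^p$ is feasible, while $y^p\cup\{p\}$ has weight $U+1$.

**Proposition 1.** *Let $y,y'$ be configurations, and let $p=(k,\alpha)$ belong to $y$. Then $y^p\subseteq y'$ in each of the following cases.*

**(A)** *The states of $y'$ are those of $y$, except that $\alpha$ is replaced in $z_k$ by some $\alpha'\notin z_k$. At the first coordinate $b$ where these labels differ, $\alpha(b)=0$. Moreover, $t'_c=t_c$ for $c<b$, $t'_b=t_b+1$, and $t'_c>t_c$ for $c>b$.*

**(B)** *The states of the classes before $k$ agree, and $(z'_k,a'_k)=(z_k\setminus\{\alpha\},a_k+1)$. For $j>k$ we have $z'_j\supseteq z_j$ and $a'_j>a_j$. Every coordinate of $t'$ exceeds that of $t$.*

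*Proof.* In both cases $y'$ contains the tokens of $y^p$. Let $r=\kappa+b$ in case (A), and $r=k$ in case (B). The positions before $r$ agree, and so do the loads up to and including $r$. Thus the stages before $r$ have the same contents in $y$ and $y'$. Every position from $r$ on increases by at least 1. This covers any change in the bits of the numbers $D_j$, and the extra atom of the last register. ∎

## 5 Proofs of Theorems

### 5.1 A Lemma on Propagation

Fix a program of size $L$. Split every clause of its completion that has more than three literals into a chain of ternary clauses, linked by new atoms. This can only enlarge $Cl$. Soundness is preserved, because each model of the old clauses extends to a model of the new ones. In Sections 5.1 and 5.2, $Cl$ refers to the split clauses.

**Lemma 1.** *There is a directed graph on literals, with $O(L)$ edges, that has the following property. For any sets $x,y$ of atoms, every literal in $Cl(x)\setminus Cl(y)$ begins a path inside $Cl(x)\setminus Cl(y)$ that ends at an atom of $x\setminus y$.*

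*Proof.* Draw edges from each literal of a clause to the complements of its other literals. For each rule $r$ with head $p$, also draw edges from $\neg p$ to $\neg\beta_r$ and to $\neg q$ for each positive body atom $q$.

We use induction on the step at which a literal $g\notin Cl(y)$ enters $Cl(x)$. If $g\in x$, the path is trivial. If $g$ enters by (U), then one of its premises is missing from $Cl(y)$, and we continue from that premise.

Suppose that $g$ enters by (F), applied to $A$. Let $A'$ consist of the atoms $q$ such that $\neg q$ is reachable from $g$ inside $\{\neg p:p\in A\}\setminus Cl(y)$. Since $g\notin Cl(y)$, rule (F) does not apply to $A'$ in $Cl(y)$. So some rule $r$ with head in $A'$ has $\neg\beta_r\notin Cl(y)$ and has no positive body atom in $A'$.

By (U), each positive body atom $q$ of $r$ has $\neg q\notin Cl(y)$. If $q$ were in $A$, it would therefore be in $A'$. Thus $r$ has no positive body atom in $A$, and $\neg\beta_r$ entered $Cl(x)$ before $g$. Follow the path to the negated head of $r$, move to $\neg\beta_r$, and apply the induction hypothesis. ∎

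### 5.2 Proof of Theorem 1

Fix an arc-consistent translation of $C_{\kappa,s}$, of size $L$. We will choose a random inference that the translation must make, charge it to an edge of the graph from Lemma 1, and show that each edge is charged with probability $O(h^3/(\kappa T))$.

A *dyadic interval* is a subset of $\{1,\dots,\kappa\}$ of the form $\{i2^e+1,\dots,(i+1)2^e\}$. Let $\rho=\lfloor s/(2\ell+2)\rfloor$. A random *test* is chosen as follows.

1. For each dyadic interval $I$, choose $\theta_I\in\{0,\dots,\rho-1\}$ uniformly and independently. For each class $j$ put $\theta_j=\sum_{I\ni j}\theta_I$. Then $\theta_j<s/2$.
2. Independently for each class $j$, choose a uniform set $X_j$ of $\theta_j$ labels and a uniform label $\alpha_j\notin X_j$. Put $X_j^+=X_j\cup\{\alpha_j\}$. *State 0* of the class is $(X_j^+,2\theta_j)$, and *state 1* is $(X_j,2\theta_j+1)$.
3. Choose a uniform class $k$, a uniform $\varepsilon\in\{0,1\}^\kappa$ subject to $\varepsilon_k=0$, and a uniform $t\in\{1,\dots,T\}^{h+1}$.

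Write $y(\varepsilon,t)$ for the configuration with vector $t$ in which each class $j$ is in state $\varepsilon_j$. The test determines

$$y=y(\varepsilon,t),\qquad p=(k,\alpha_k),\qquad x=y^p.$$

For a literal $g$, let $Y_g$ be the set of configurations $y'$ with $g\notin Cl(y')$.

For $1\le b\le h$, let $v_b\in\{0,1\}^{h+1}$ have ones exactly in the coordinates after $b$. A configuration is *buried* in $Y_g$ if, for every $b$, adding $\lambda v_b$ to its vector gives a member of $Y_g$ for some integer $\lambda\ge2$.

**Lemma 2.** *For every test there is an edge $(g,g')$ such that*

(i) *$g\in Cl(x)$, $y\in Y_g$, and $y$ is buried in $Y_g$;*

(ii) *$y\in Y_{g'}$, and $y$ is not buried in $Y_{g'}$.*

*Proof.* Arc consistency gives $\neg p\in Cl(x)$. By soundness, $Y_{\neg p}$ contains every configuration that contains $p$. So $y$ belongs to $Y_{\neg p}$ and is buried in it.

Lemma 1 gives a path from $\neg p$ to the only atom $q$ of $x\setminus y$. Any configuration with a larger last coordinate than $y$ contains $q$, so $y$ is not buried in $Y_q$. Take an edge of the path at which $y$ ceases to be buried. ∎

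Now fix an edge $(g,g')$. For a list $Z=(Z_j)_{j>k}$ of sets of labels and an integer vector $\tau$, let $P(Z,\tau)$ say that $Y_g$ contains a configuration in which

- the classes before $k$ have the same states as in $y$, and class $k$ is in state 1;
- $z_j\supseteq Z_j$ and $a_j\ge2|Z_j|$ for all $j>k$;
- the vector is coordinatewise at least $\tau$.

This condition becomes stronger as $Z$ and $\tau$ grow. It does not depend on $\alpha_k$. We write $X$ and $X^+$ for the lists $(X_j)_{j>k}$ and $(X_j^+)_{j>k}$, and $\mathbf1$ for the vector of ones.

**Lemma 3.** *The probability that (i) and $P(X,t)$ both hold is $O(h^2/s^2)$.*

*Proof.* If (i) holds, then $P(X^+,t+\mathbf1)$ fails. Indeed, a witness $y'\in Y_g$ would contain $x$ by Proposition 1(B), giving $g\in Cl(y')$.

Put $t^\circ=t-(\alpha_k,0)$, which belongs to $\{0,\dots,T\}^{h+1}$. The event in the lemma therefore implies

$$P(X,t^\circ)\ \text{ and not }\ P(X^+,t^\circ+2\cdot\mathbf1). \tag{2}$$

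Fix all choices except $\alpha_k$ and $t$. We claim that for each $t^\circ$, at most one value of $\alpha_k$ gives a test satisfying (i). Suppose that both $\alpha$ and $\alpha'$ do. Let $b$ be the first coordinate where they differ, with $\alpha(b)=0$. The configuration for $\alpha'$ is buried. So $Y_g$ contains a configuration $y'$ with the same states and with vector

$$t^\circ+(\alpha',0)+\lambda v_b,\qquad\lambda\ge2.$$

Compare this vector with $t^\circ+(\alpha,0)$. It is equal before coordinate $b$, larger by 1 at $b$, and larger after $b$. By Proposition 1(A), $y'$ contains the set $x$ of the test for $\alpha$. Then $g\in Cl(y')$, a contradiction. This proves the claim.

Each value of $(\alpha_k,t)$ has conditional probability at most $2/(sT^{h+1})$. Since (2) does not involve $\alpha_k$, the probability in the lemma is at most

$$\frac2s\Big(1+\frac1T\Big)^{h+1}\Pr[(2)], \tag{3}$$

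where $t^\circ$ is now uniform on $\{0,\dots,T\}^{h+1}$ and independent of the other choices.

To estimate $\Pr[(2)]$, fix $k$. By monotonicity,

$$\Pr[(2)]=\Pr[P(X,t^\circ)]-\Pr[P(X^+,t^\circ+2\cdot\mathbf1)].$$

The set $\{k+1,\dots,\kappa\}$ is a disjoint union of at most $\ell$ dyadic intervals. Given the numbers $\theta_I$, each $X_j^+$ is a uniform set of size $\theta_j+1$. Consequently, the second probability is obtained from the first by adding 1 to $\theta_I$ for those intervals and adding 2 to each coordinate of $t^\circ$. These shifts change the distribution, in total variation, by at most

$$\frac\ell\rho+\frac{2(h+1)}{T+1}=O(h^2/s).$$

Substitution in (3) completes the proof. ∎

For the remaining tests we use a form of Kraft's inequality. Given a function $f$ on $\{0,1\}^\kappa$, call $k$ *decisive* at $\varepsilon$ if $f(\varepsilon')\ne f(\varepsilon)$ for every $\varepsilon'$ that first differs from $\varepsilon$ at coordinate $k$.

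**Lemma 4.** *If $f$ takes at most $V$ values, then the average number of decisive coordinates is at most $\log_2V$.*

*Proof.* Let $r(\varepsilon)$ be the number of decisive coordinates at $\varepsilon$. Form the tree of prefixes of the strings in one level set of $f$. Walk down this tree, tossing a fair coin whenever there are two children. The walk ends at a given member $\varepsilon$ of the level set with probability $2^{r(\varepsilon)-\kappa}$. Summing over the level sets shows that the average of $2^r$ is at most $V$. Apply Jensen's inequality. ∎

**Lemma 5.** *The probability that (i) and (ii) hold and $P(X,t)$ fails is $O(h^3/(\kappa T))$.*

*Proof.* Fix the choices in steps 1 and 2 of the test. Fix also $b$ and a lattice line in direction $v_b$. For $\varepsilon\in\{0,1\}^\kappa$, let $f(\varepsilon)$ be the highest point $\tau$ of the line with $y(\varepsilon,\tau)\in Y_g$, or a special symbol if there is none. This function takes at most $T+4$ values.

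Suppose that the vector $t$ of the test lies on this line, that $y\in Y_g$, and that $P(X,t)$ fails. Then $f(\varepsilon)\ge t$. If $\varepsilon'$ first differs from $\varepsilon$ at $k$, then $\varepsilon'_k=1$. So $f(\varepsilon')\ge t$ would provide a witness for $P(X,t)$. Hence $k$ is decisive at $\varepsilon$. By Lemma 4, the pair $(k,\varepsilon)$ has this property with probability at most $2\log_2(T+4)/\kappa$. The factor 2 accounts for the condition $\varepsilon_k=0$.

For fixed $\varepsilon$, at most two points $t$ of the line satisfy both $y(\varepsilon,t)\in Y_{g'}$ and $y(\varepsilon,t+\lambda v_b)\notin Y_{g'}$ for all $\lambda\ge2$. By (ii), the vector of the test is such a point for some $b$.

There are $h$ directions. In each direction, at most $(h+1)T^h$ lines meet $\{1,\dots,T\}^{h+1}$, since the lowest point of a line in this box has a coordinate equal to 1. The probability is therefore at most

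$$h\cdot(h+1)T^h\cdot\frac2{T^{h+1}}\cdot\frac{2\log_2(T+4)}\kappa=O\Big(\frac{h^3}{\kappa T}\Big).\qquad∎$$

*Proof of Theorem 1.* We have $s^2\ge\kappa^3s=\kappa T$. By Lemmas 3 and 5, a fixed edge satisfies (i) and (ii) with probability $O(h^3/(\kappa T))$. By Lemma 2, one of the $O(L)$ edges always does. Hence

$$L=\Omega(\kappa T/h^3). \tag{4}$$

It remains to choose the parameters. Let $\nu=\log_2N$. If $m<\nu^3$, use the constraint $\{p_1=1,\dots,p_N=1\}\le1$. Each of its atoms must be the head of a rule, so every translation has size at least $N$.

Otherwise, fix a small constant $c>0$. Let $\kappa$ be the largest power of 2 not exceeding $cm/\nu$, and let $s$ be the largest power of 2 not exceeding $cN/(\kappa^2\nu^4)$. For large $N$ we have $\kappa\ge2$ and $h,d\le\nu$. The assumption $m\le N^{1/5}$ gives $s\ge\kappa^3$.

The weights of $C_{\kappa,s}$ have at most $d\Lambda\le cm+\nu^2+\nu\le m$ bits. Its length is $O(Th^4)=O(cN)$, which is at most $N$ if $c$ is small enough. Finally, $\kappa=\Omega(m/\nu)$ and $T=\Omega(N/\nu^4)$, so (4) gives $L=\Omega(mN/\nu^8)$. ∎

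### 5.3 A Lemma on Monotone Circuits

The notation of Sections 4.2 and 5.2 is no longer needed. A *circuit* has binary AND and OR gates, the constants 0 and 1, and inputs $p_1,\dots,p_n$. For a set $G$ of atoms, $\#G$ denotes the function $x\mapsto|x\cap G|$.

A *rectangle* is a product $X\times Y$ of two families of sets of atoms. Let $\alpha$ and $\beta$ be integer-valued functions on $X$ and $Y$. A circuit *realizes* $(\alpha,\beta)$ on $X\times Y$ if, for every integer $u$, it has a gate that is

- 1 on all $x\in X$ with $\alpha(x)\ge u$, and
- 0 on all $y\in Y$ with $\beta(y)<u$.

If $\beta$ has values in $[u_0,u_1]$, only the thresholds $u_0<u\le u_1+1$ need gates. We call their number the *width*. A rectangle is *separated* if some gate is 1 on $X$ and 0 on $Y$. On a separated rectangle, every pair is realized.

**Lemma 6.**

(a) *Without new gates, we may decrease $\alpha$, increase $\beta$, or apply one nondecreasing integer function to both. In particular, if $(\alpha,\beta+1)$ is realized and all values of $\alpha$ and $\beta$ have the same parity, then $(\alpha,\beta)$ is realized.*

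(b) *The sum of two realized pairs of width at most $r$ can be realized with $O(r\log(r+1))$ more gates. In particular, $\tilde O(|G|)$ gates realize $(\#G,\#G)$.*

(c) *Suppose that $X$ and $Y$ are each covered by $c$ parts, and that a pair of width $r$ is realized on each product of parts. Then $O(c^2r)$ more gates realize it on $X\times Y$.*

*For the last two assertions, suppose that $(-\#E,\delta-\#E)$ is realized, where $\delta\in\{0,1\}$.*

(d) *Given a partition of $E$, we can realize $(-\#G,\delta-\#G)$ for all its blocks $G$ with $\tilde O(|E|)$ more gates.*

(e) *Given a modulus, $\tilde O(|E|)$ more gates separate, for every residue $r$, the sets in $X$ with $\#E\equiv r$ from the sets in $Y$ with $\#E\not\equiv r,\ r+\delta$.*

*Proof.* (a) Reassign the gates to thresholds. For the parity assertion, apply the function that rounds down to the given parity.

(b) Feed the gates for the thresholds $u_0+1,\dots,u_1$ of the two pairs into a merging network (Batcher 1968). On sorted inputs the network performs unary addition, and it is monotone. Take the OR of each output with the two gates for the thresholds $u_1+1$. These two gates vanish on $Y$, and they handle the cases where a left component exceeds its $u_1$. Their OR serves for the top threshold.

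(c) For each threshold, take an AND over the parts of $Y$, and then an OR over the parts of $X$.

(d) Arrange the nonempty blocks in a balanced binary tree. To pass from a node to a child, add the count of the other child.

(e) For each $u\equiv r$ in $[0,|E|]$, take the AND of a gate computing $\#E\ge u$ and the gate for the threshold $-u$ of the given pair. It is 1 on $X$ when $\#E=u$. It can be 1 on $Y$ only when $u\le\#E\le u+\delta$. Take the OR over $u$. ∎

### 5.4 Proof of Theorem 2

Let $Y$ be the family of feasible sets. Put $\mu=m+\lceil\log_2n\rceil$ and $\tau=2^\mu-U-1\ge0$. Divide the atoms into at most $m$ *bands*. The $k$th band $F$ consists of the atoms with weights in $[2^k,2^{k+1})$, and we associate with it the family

$$X_F=\{x:S(x)+2^{k+1}>U\}.$$

**Lemma 7.** *A circuit with $\tilde O(mN)$ gates realizes $(-\#F,1-\#F)$ on $X_F\times Y$ for every band $F$.*

*Proof.* Define

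$$a_j(x)=\mathrm{bit}_j(\tau)+\sum_{p_l\in x}\mathrm{bit}_j(w_l),$$

$$c_0=0,\quad c_{j+1}=\lfloor(c_j+a_j)/2\rfloor,\qquad H_\mu=-1,\quad H_j=2H_{j+1}+a_j.$$

Then $0\le a_j,c_j\le n+1$ and $\lfloor(S-U-1)/2^j\rfloor=H_j+c_j$. By Lemma 6, the pairs $(a_j,a_j)$ and $(c_j,c_j)$ cost $\tilde O(n)$ gates each.

On $Y$ we have $H_j\le-1$, so $H_j^*=\max(H_j,-n-2)$ lies in an interval of length $O(n)$. Since $2H_{j+1}^*+a_j\le H_j^*$, the pairs $(H_j,H_j^*)$ can be realized in decreasing order of $j$, also with $\tilde O(n)$ gates each.

For the $k$th band, $a_k-\#F$ is a constant plus a count of atoms. Add $(a_k-\#F)+c_k+2$ to both components of $(2H_{k+1},2H^*_{k+1})$. On $X_F$ the left component is $H_k+c_k+2-\#F\ge-\#F$. On $Y$ the right component is at most $\max(H_k+c_k,-2)+2-\#F\le1-\#F$. ∎

We also record a finer estimate for the carries. Let $n_j$ be the number of weights that are at least $2^j$. Then $\sum_jn_j=N$ and $c_j\le\sum_{i<j}(n_i+1)2^{i-j}$, so the carries have total width $O(N+\mu)$. Thus violations can be detected, by the condition $c_\mu\ge1$, with $\tilde O(N)$ gates.

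Fix a nonempty band $F$. Lemma 7 and Lemma 6(a,d) give the following fact.

**Fact 1.** *Let $E\subseteq F$ be partitioned into blocks. With $\tilde O(|F|)$ more gates we can realize $(-\#G,1-\#G)$ on $X_F\times Y$, for $G=E$ and for each block $G$. We can also realize $(-\#G,-\#G)$ on the two subrectangles where $\#E$ has the same parity on both sides.*

Next we introduce a checksum, which lets one computation serve many blocks. Let $G_0,\dots,G_{q-1}$ be disjoint subsets of $F$, possibly empty, where $q=2^h\le2|F|$. Let $E$ be their union. For $e<h$, let $E_e$ be the union of the blocks $G_i$ with $\mathrm{bit}_e(i)=1$. Put $K=h+1$. Given an *offset* $o\in\{0,\dots,K-1\}$, define

$$\rho_e=(\#E_e+o)\bmod K,\qquad \sigma_e=\sum_{f<e}2^f\rho_f,\qquad\sigma=\sigma_h.$$

Call a rectangle $X'\times Y'\subseteq X_F\times Y$ *suitable* for this offset if

- $\#E$ has one parity on $X'$ and the opposite parity on $Y'$, and
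- $\rho_e(x)\ne K-1$ for all $x\in X'$ and $e<h$.

For a given $x$, each $e$ rules out one offset. So some offset meets the second condition.

**Lemma 8.** *Let $X'\times Y'$ be suitable, and let $D$ be any integer function on $X'$. Either of the following can be obtained from the other with $\tilde O(|F|)$ more gates.*

(i) *For all $i$ and both parities $\eta$, the sets $x\in X'$ with $D(x)>i$ and $\#G_i\equiv\eta$ are separated from the sets in $Y'$ with $\#G_i\not\equiv\eta$.*

(ii) *The pair $(\sigma+D,\sigma)$ is realized on $X'\times Y'$.*

*Proof.* Consider the binary tree of index intervals $v=[a,a+2^e)$, where $2^e$ divides $a$. Let $G_v$ be the union of the blocks with indices in $v$. Associate with $v$ the pair

$$(\sigma_e+D-a,\ \sigma_e),$$

of width at most $K2^e$. Say that $v$ is *realized* if this pair is realized on both subrectangles where $\#G_v$ has opposite parities on the two sides. Then (i) says that the leaves are realized, and (ii) says that the root is.

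Let $v$ have children $v_0=[a,a+2^e)$ and $v_1=[a+2^e,a+2^{e+1})$. Partition each of $X'$ and $Y'$ according to the parities of $\#G_{v_0}$ and $\#G_{v_1}$ and the residue of $\#E_e$ modulo $2K$. Consider a resulting cell in which the parities differ between the two sides for at least one child. Let $b$ be the residue of $\#E_e(y)-\#E_e(x)$ on this cell.

If $b\notin\{0,1\}$, the cell is separated by Fact 1 and Lemma 6(e).

If $b=0$, the set $E_e\supseteq G_{v_1}$ has counts of equal parity on the two sides. If $b=1$, this is true of $E\setminus E_e\supseteq G_{v_0}$. In either case, Fact 1 and Lemma 6(e) separate the cell if the parities differ for $v_{1-b}$.

In the remaining cells, the parities differ for $v_b$ and for $v$, and agree for $v_{1-b}$. Suitability gives $\rho_e(y)=\rho_e(x)+b$. So the pair of $v$ is the pair of $v_b$ with the constant $2^e\rho_e(y)$ added to both components.

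By Lemma 6(a,c), we can therefore pass from the two children to $v$, or from $v$ to the children, with $O(K^32^e)$ gates besides the separators. The separators for a whole level of the tree cost $\tilde O(|F|)$ gates. Summing over the tree proves the lemma. ∎

Let $\lambda_i$ be the least weight in $G_i$, or 0 if $G_i$ is empty.

**Lemma 9.** *Let $X\subseteq X_F$, and let $D:X\to\{0,\dots,q-1\}$ satisfy $S(x)+\lambda_{D(x)}>U$. Suppose that, for each $i$, the pair $(-\#G_i,-\#G_i)$ is realized on $\{x\in X:D(x)>i\}\times Y$. Then $\tilde O(N+\mu|F|)$ more gates realize all these pairs on $\{x\in X:D(x)\ge i\}\times Y$.*

*Proof.* First fix a suitable rectangle $X'\times Y'\subseteq X\times Y$. By Lemma 6(e) and Lemma 8, we can realize $(\sigma+D,\sigma)$ on it.

Let $B_j$ be the union of the blocks $G_i$ with $\mathrm{bit}_j(\lambda_i)=1$. We claim that $\tilde O(|F|)$ gates realize

$$\big(\sigma+D+\#B_j+\mathrm{bit}_j(\lambda_D),\ \ \sigma+\#B_j\big). \tag{5}$$

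Split into cases by the parity of $\#B_j$ on each side.

- If the parities differ, Lemma 6(a) gives $(\#B_j+1,\#B_j)$. Add $(\sigma+D,\sigma)$.
- If they agree, Fact 1 gives $(-\#G_i,-\#G_i)$ for every block of $B_j$. Hence condition (i) of Lemma 8 can be met with $D+\mathrm{bit}_j(\lambda_D)$ in place of $D$. Apply that lemma and add $(\#B_j,\#B_j)$.

This proves the claim.

Let $w'_l=w_l-\lambda_i$ for $p_l\in G_i$, and $w'_l=w_l$ for $p_l\notin E$. Put

$$A_j(x)=\mathrm{bit}_j(\tau)+\sum_{p_l\in x}\mathrm{bit}_j(w'_l).$$

Then $\sum_j2^j(A_j+\#B_j)=S+\tau$.

Start with the pair $(\sigma+D,\sigma)$. For $j=0,\dots,\mu-1$, add (5) and $(A_j,A_j)$, then halve and round down. At each step the terms $\sigma+D$ and $\sigma$ are reproduced, and the other terms form the carries of a binary addition. The final pair is

$$\Big(\sigma+D+\Big\lfloor\frac{S+\lambda_D+\tau}{2^\mu}\Big\rfloor,\ \ \sigma+\Big\lfloor\frac{S+\tau}{2^\mu}\Big\rfloor\Big).$$

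The first quotient is at least 1 on $X$, and the second is 0 on $Y$. So $(\sigma+D+1,\sigma)$ is realized. Since $A_j+\#B_j\le2n_j+1$, the estimate after Lemma 7 bounds the cost by $\tilde O(N+\mu|F|)$. Lemma 8 now gives its condition (i) for $D+1$.

Split $X$ by offset and by the parity of $\#E$, and split $Y$ by the parity of $\#E$. Apply the construction above to the $O(K)$ suitable rectangles. Apply Fact 1 and Lemma 6(e) to the rectangles where the parities agree. By Lemma 6(c), for each $i$ we have separated the two subrectangles of $\{x\in X:D(x)\ge i\}\times Y$ where the parities of $\#G_i$ differ.

On the other two subrectangles, Fact 1 and Lemma 6(a) give $(-\#G_i,-\#G_i)$. One more application of Lemma 6(c) completes the proof. ∎

*Proof of Theorem 2.* Number the atoms of a band $F$ from 0, in order of nonincreasing weight. For $x\in X_F$, let $J(x)$ be the number of atoms of $F$ whose weight exceeds $U-S(x)$. By downward induction on $e$, we realize $(-\#\{p\},-\#\{p\})$, for each atom $p$ with number $l$, on

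$$\{x\in X_F:\ l<2^e\lfloor J(x)/2^e\rfloor\}\times Y.$$

If $2^e>|F|$, the left family is empty and there is nothing to do.

To pass from $e+1$ to $e$, let $G_i$ consist of the atoms with numbers in $[i2^{e+1},i2^{e+1}+2^e)$. Add empty blocks to make their number a power of 2. Put

$$X=\{x\in X_F:\mathrm{bit}_e(J(x))=1\},\qquad D=\lfloor J/2^{e+1}\rfloor.$$

For $x\in X$, the block $G_{D(x)}$ is nonempty and all its atoms have numbers below $J(x)$. So $S(x)+\lambda_{D(x)}>U$. Summing the pairs from the induction hypothesis over each block gives the other assumption of Lemma 9. Apply that lemma, and then Lemma 6(d) to return to single atoms. The only new cases required at step $e$ are those with $x\in X$ and $p\in G_{D(x)}$. They are now covered, and Lemma 6(c) joins them to the old cases.

There are $O(\log(n+1))$ steps for each band. The total number of gates is therefore $\tilde O(mN+\mu n)=\tilde O(mN)$.

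For $e=0$, the threshold 0 gives, for each atom $p_l$ of (1), a gate $g_l$ such that

- $g_l(x)=1$ if $p_l\notin x$ and $S(x)+w_l>U$;
- $g_l(y)=0$ if $p_l\in y$ and $y$ is feasible.

Form a program with one atom for each gate, defined by positive rules, and with the rules

$$p_l\leftarrow\mathit{not}\ \bar p_l,\qquad \bar p_l\leftarrow\mathit{not}\ p_l,\qquad \bot\leftarrow g_l,\,p_l\qquad(1\le l\le n).$$

It is tight, and each feasible set extends to exactly one answer set. An infeasible set contains a feasible subset $x$ and an atom $p_l$ with $x\cup\{p_l\}$ infeasible. By monotonicity of $g_l$, it violates the last rule. So the program is a translation.

Finally, (U) derives from $x$ every gate that is 1 on $x$, and it derives $\neg p_l$ from $g_l$. Hence the translation is arc-consistent. ∎

## 6 Conclusion

A weight constraint of length $N$ can be eliminated at quasi-linear cost if only its answer sets matter. Preserving its propagation can require size $N^{6/5-o(1)}$. For weights of at most $m\le N^{1/5}$ bits, the worst-case overhead is a factor of $m$, up to polylogarithmic factors. This is so for clauses, for tight programs, and for arbitrary nonnested programs with unfounded-set propagation.

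Two questions are not settled here. For $m$ much larger than $N^{1/5}$, our bounds do not meet. Also, the hard constraints combine many short weights with fewer long ones, so their length is much smaller than $nm$. Theorem 1 therefore does not exclude quasi-linear translations for constraints whose weights all have comparable bit lengths.
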